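# Shallow Graph Neural Networks can Recover the Hidden Features: A Sharp Depth Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) can recover the hidden node features that generate a geometric graph (Sato, 2023). The known construction sends messages across the whole graph, whereas GNNs in use have only a few layers. In this paper, we determine how much depth recovery needs. For the $k$-nearest neighbor graph of $n$ samples from a generic smooth density in dimension $d\ge2$, throughout the degree range considered by Sato, recovery with $L\ge 8$ layers is possible if and only if $kL^d\gg n^{4/(d+4)}$. The critical depth is polynomially smaller than the diameter, and eight layers suffice when $k\gg n^{4/(d+4)}$. For graphs with a generic prescribed threshold function, eight layers suffice throughout the range. No labels and no knowledge of the density are needed: the readout is fitted to the embeddings of a constant number of random nodes. In particular, the distance between two nodes can be estimated without seeing any path between them. The key is a rigidity theorem: the distribution of the second-order invariants of a generic function determines the function up to similarity.

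## 1 Introduction

Graph Neural Networks (GNNs) compute node embeddings by repeatedly exchanging messages along edges [11]. Sato [20] showed that they can produce informative embeddings from uninformative inputs. If a graph joins nodes with nearby hidden features, then a GNN can reconstruct those features, up to a rigid motion, from the graph alone.

That construction is global. It runs a random walk to stationarity, computes shortest paths from random anchor nodes, and applies multidimensional scaling. It has more than $2n$ layers, and its parameters depend on the unknown law of the data. However the shortest paths are implemented, they require depth of the order of the diameter. The three-layer networks tested in [20] performed poorly, and the theory does not say whether any shallow network could succeed.

We study the following question:

> *How deep must a GNN be to recover the hidden features?*

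It is tempting to answer that the depth must be comparable to the diameter, since a position is a global quantity. This is true for the uniform density but false for almost every smooth density. A small neighborhood reveals the slope and curvature of the density around its center. Generically, these numbers identify the location. Moreover, their *distribution over the nodes* determines how all the locations fit together.

Our contributions are the following.

- We prove that GNNs recover the hidden features, without supervision, at a depth polynomially smaller than the diameter, and in many cases with eight layers (Theorem 4.4).
- We prove a matching lower bound for $k$-NN graphs, and for fixed-radius graphs when $d\ge3$. It holds for every architecture, width, and training procedure (Theorem 4.5).
- We prove that a generic function is determined by the distribution of its second-order similarity invariants (Theorem 4.3). Stopping at second order is what makes the two bounds meet.

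## 2 Related Work

### 2.1 Graph Neural Networks and Their Theory

With identifiers or random features, a GNN can compute any function of its receptive field [1, 16, 21]. We use this fact and ask what the receptive field contains. Keriven et al. [14] analyze limits of GNNs on latent position graphs with a fixed kernel. In our model, the kernel shrinks, and the receptive field covers a vanishing part of the latent space. Baranwal [4] studies the value of depth on sparse graphs in terms of the Kesten–Stigum threshold. Wang et al. [25] classify tasks by whether they need bounded, sub-diameter, or diameter-scale depth. We show that feature recovery exhibits all three behaviors.

### 2.2 Feature Recovery

The closest results are those of Sato [20] and Hashimoto et al. [12], which use the stationary distribution of a random walk. Von Luxburg and Alamgir [24] estimate density gradients from local imbalances of edges and integrate them along shortest paths. Our flux statistic develops their idea. Other work estimates latent distances from graph distances and common neighbors [3, 8, 9, 13], in some cases at much lower degree. These methods link distant nodes through paths or long edges. Ours uses finitely many small, disjoint neighborhoods.

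Shotgun assembly [18] also reconstructs a graph from neighborhoods, but it uses all of them and matches their overlaps. Recognizing an object from its differential invariants is Cartan's equivalence method, known in computer vision as the signature method [7, 19]. The classical signature includes derivatives of the invariants, which here have order three. We show that these can generically be omitted. Our notion of genericity follows the prevalence form of the Whitney and Takens embedding theorems [22].

## 3 Background and Problem Formulation

### 3.1 Assumptions

The dimension $d\ge2$ is known. A function on a compact set is *smooth* if it is $C^\infty$ on a neighborhood of that set.

**Assumption 1 (Domain).** The domain $\mathcal Z\subset\mathbb R^d$ is compact and convex, with volume one. The last condition fixes the unit of length.

**Assumption 2 (Density).** The hidden features $z_1,\dots,z_n$ are i.i.d. with a positive smooth density $p$ on $\mathcal Z$.

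**Assumption 3 (Graph Generation).** The directed graph follows one of two rules.

- **(T)** For $u\neq v$, there is an arc $u\to v$ exactly when $|z_u-z_v|<g_n\bar s(z_u)$, where $\bar s$ is positive and smooth. We put $k_n=ng_n^d$.
- **(K)** Each node has arcs to its $k_n$ nearest neighbors. We put $g_n=(k_n/n)^{1/d}$.

**Assumption 4 (Degree).** We have $g_n\to0$ and $k_ng_n^2/\log n\to\infty$.

Assumption 4 is the degree condition $k_n\gg n^{2/(d+2)}\log^{d/(d+2)}n$ of [12, 20]. We do not need their equicontinuity assumption on the stationary distribution. Arcs have length $O(g_n)$ with high probability, so crossing the domain takes at least order $1/g_n$ hops.

### 3.2 Graph Neural Networks

We use message-passing layers
$$h_v^{(l)}=f^{(l)}_{\rm upd}\Big(h_v^{(l-1)},\,f^{(l)}_{\rm agg}\big(\{\!\{h_u^{(l-1)}:u\to v\}\!\}\big)\Big),$$
with arbitrary measurable functions and no bound on the width. The input at $v$ is $[d_v,n,\iota_v]$, where $d_v$ is the out-degree and the $\iota_v$ are independent and uniform on $[0,1]$.

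An $L$-layer *encoder* produces embeddings $y_v=h_v^{(L)}$. We draw $m$ *anchors* $u_1,\dots,u_m$ uniformly at random and output
$$\hat z_v=\mathrm{Dec}(y_v;\,y_{u_1},\dots,y_{u_m}).\tag{1}$$
In the transductive setting, the anchors belong to the input graph, and (1) is one pooling step. In the inductive setting, they belong to an independent unlabeled graph. Then (1) is a pointwise readout, and the fitted model is an ordinary $L$-layer GNN.

The loss is the Procrustes distance used in [20]:
$$d_G(\hat Z,Z)=\min_{S\text{ isometry}}\frac1n\sum_v|S\hat z_v-z_v|^2.$$
We say that *recovery is possible at depth $L_n$* if, for all $\varepsilon,\delta>0$, there are a constant $m$ and models (1) of depth at most $L_n$ with $\liminf_n\Pr[d_G<\varepsilon]\ge1-\delta$.

### 3.3 Why Is Shallow Recovery Challenging?

The receptive field has radius of order $\rho=Lg_n$. When $\rho\to0$, the receptive fields of a typical node and of the anchors are disjoint. They have no common origin or orientation. In a $k$-NN graph, they do not even have a common scale, because the rule is invariant under dilation.

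There is also a local obstacle. Common-neighbor counts measure distances relative to the local threshold. To first order, these ratios are unchanged by Möbius maps, which do change the derivatives of the density. We remove this ambiguity using the arcs that are not reciprocated.

## 4 Main Results

The argument has four parts.

- Section 4.1 shows that a shallow GNN estimates a $2d$-dimensional signature of each location.
- Section 4.2 shows that the distribution of signatures determines the geometry.
- Section 4.3 combines the two to recover the hidden features.
- Section 4.4 shows that the depth cannot be reduced.

### 4.1 Shallow Graph Neural Networks can Recover the Signature

For a positive function $w$, put $a=\nabla w$ and $H=w\nabla^2w$. Its *signature* is
$$J[w]=(F_1,\dots,F_d,G_1,\dots,G_d),\qquad F_i=a^\top H^{i-1}a,\quad G_i=\operatorname{tr}H^i.$$
If $S$ is a similarity with ratio $\kappa$, then $J[\kappa^{-1}w\circ S]=J[w]\circ S$. Thus the signature does not depend on an origin, an orientation, or a unit of length.

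**Theorem 4.1.** *Under Assumptions 1–4, there are encoders, depending only on $d,n,g_n,L_n$, such that $y_1-J[w](z_1)\to0$ in probability in each of the following cases.*

*(a) $w=p^{-1/d}$, the rule is (T) or (K), and the depth satisfies $L_n\ge8$ and $n(L_ng_n)^{d+4}\to\infty$.*

*(b) $w=\bar s$, the rule is (T), and the depth is $L_n=8$.*

*Proof sketch.* Common neighbors give local coordinates up to a Möbius distortion. One-way arcs point from large thresholds to small ones, so their flux estimates the gradient of the threshold. This corrects the coordinates. A second flux computation and a regression of the degrees give the second derivatives. See Appendix A. ∎

The condition in (a) is the usual condition for estimating second derivatives of a density from points whose coordinates are *observed* [23].

### 4.2 The Distribution of Signatures Determines the Geometry

Let $R=R(d)$ be the integer provided by Lemma B.1.

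**Definition 4.2.** Let $w$ be positive and smooth on $\mathcal Z$. Its *exceptional set* $E$ consists of the points where $J[w]$ is not an immersion, and the points that share their signature with another point of $\mathcal Z$.

An interior point $z$ is *rigid* if the following holds. Whenever a positive $C^{R+2}$ function $w'$ and a $C^R$ map $\phi$ satisfy $J[w']\circ\phi=J[w]$ near $z$, there is an orthogonal matrix $O$ with
$$D\phi(z)=\frac{w'(\phi(z))}{w(z)}\,O,\qquad\nabla w'(\phi(z))=O\nabla w(z).\tag{2}$$

We call $w$ *generic* if $E$ has zero $(d-1)$-dimensional Hausdorff measure and almost every point is rigid.

Genericity is preserved by multiplication by a positive constant. We call a density $p$ generic if $p^{-1/d}$ is generic.

**Theorem 4.3.**

*(i) For every smooth $w_0$, the function $w_0+P$ is generic for Lebesgue-almost every polynomial $P$ of degree at most $R+2$ that makes it positive on $\mathcal Z$.*

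*(ii) Let $w$ be generic. Let $p'$ be any positive continuous density on a convex body $\mathcal Z'$, and let $w'$ be any positive $C^{R+2}$ function near $\mathcal Z'$. Suppose that $J[w](z)$, $z\sim p$, and $J[w'](z')$, $z'\sim p'$, have the same distribution. Then a similarity $S$ maps $\mathcal Z'$ onto $\mathcal Z$, carries $p'$ to $p$, and satisfies $w'=\kappa^{-1}w\circ S$ on $\mathcal Z'$, where $\kappa$ is its ratio.*

*Proof sketch.* We regard $J[w']\circ\phi=J[w]$ as a system of differential equations for all three unknowns $w,w',\phi$. If (2) fails, the Taylor polynomials of order $R$ of its solutions have only $O(R^{d-1})$ free parameters. Those of an arbitrary $w$ have order $R^d$. Hence (2) holds generically. The exceptional set is too small to disconnect the domain, so the local similarities agree. See Appendix B. ∎

### 4.3 Shallow Graph Neural Networks can Recover the Hidden Features

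**Theorem 4.4.** *In either case of Theorem 4.1, suppose that $w$ is generic. There are decoders, depending only on $d$ and $m$, such that for all $\varepsilon,\delta>0$ and all sufficiently large constants $m$,*
$$\liminf_{n\to\infty}\Pr\big[d_G(\hat Z,Z)<\varepsilon\big]\ge1-\delta.$$
*The decoder can also be fitted once, on an independent and sufficiently large graph from the same model. With probability at least $1-\delta$, the fitted decoder then gives $\Pr[d_G<\varepsilon]\to1$ on new graphs as $n\to\infty$.*

*Proof sketch.* The decoder finds a smooth candidate model whose signature distribution matches that of the anchors. It then inverts the candidate's signature map. Theorem 4.3 and compactness show that every candidate that fits well is nearly isometric to the truth. See Appendix C. ∎

### 4.4 Shallower Graph Neural Networks cannot Recover the Hidden Features

The *$L$-view* of a node is the rooted subgraph within $L$ hops of it, ignoring directions when counting hops, together with the input features. An $L$-layer embedding is a function of this view.

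**Theorem 4.5.** *Under Assumptions 1–4, consider rule (K) with $d\ge2$, or rule (T) with constant $\bar s$ and $d\ge3$. Suppose that $L_n\ge1$ and that $n(L_ng_n)^{d+4}$ is bounded along a subsequence. Then there is $c>0$ such that, along this subsequence,*
$$\liminf_n\Pr\big[d_G(\hat Z,Z)\ge c\big]\ge c$$
*for every constant $m$ and every estimator that computes $\hat z_v$ from the $L_n$-views of $v$ and of the $m$ anchors. The estimator may also use $p$ and arbitrary independent training data.*

*Proof sketch.* Below the threshold, a view cannot reliably detect second derivatives. There are fewer than $d$ invariants of lower order, so distant locations are confused with positive probability. See Appendix D. ∎

Theorems 4.4 and 4.5 give the answer to our question.

**Corollary 4.6.** *Under Assumptions 1–4, let $p$ be generic. Consider $k$-NN graphs with $d\ge2$, or fixed-radius graphs with $d\ge3$. Recovery is possible at depth $L_n\ge8$ if and only if*
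$$\frac{L_n}{L_n^*}\to\infty,\qquad\text{where}\quad L_n^*=\frac{n^{-1/(d+4)}}{g_n}=\left(\frac{n^{4/(d+4)}}{k_n}\right)^{1/d}.$$

**Remark (The Planar Case).** The experiments in [20] use $d=2$ and $k\asymp\sqrt n\log n$. At this degree, $L_n^*\asymp n^{1/12}/\sqrt{\log n}$, while crossing the domain takes order $n^{1/4}/\sqrt{\log n}$ hops. Under our assumptions, no fixed-depth GNN is consistent at this degree, whatever its inductive bias. Eight layers become sufficient at $k\gg n^{2/3}$.

## 5 Conclusion

We determined the depth at which GNNs can recover generic hidden features from $k$-NN graphs. The receptive field must have radius much larger than $n^{-1/(d+4)}$, and this is also sufficient. Global geometry can be learned without supervision from the statistics of local neighborhoods, with no propagation across the graph.

## References

1. R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
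2. R. Abraham, J. Robbin. *Transversal Mappings and Flows*. Benjamin, 1967.
3. E. Arias-Castro, A. Channarond, B. Pelletier, N. Verzelen. On the estimation of latent distances using graph distances. arXiv:1804.10611.
4. A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.
5. J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
6. R. Bryant, S.-S. Chern, R. Gardner, H. Goldschmidt, P. Griffiths. *Exterior Differential Systems*. Springer, 1991.
7. E. Calabi, P. Olver, C. Shakiban, A. Tannenbaum, S. Haker. Differential and numerically invariant signature curves applied to object recognition. IJCV, 1998.
8. V. Dani, J. Díaz, T. Hayes, C. Moore. Improved reconstruction of random geometric graphs. ICALP, 2022.
9. K. Dubin, C. Gorski, M. Michelen. The geometry of the giant component of random geometric graphs. arXiv:2606.01627.
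10. H. Federer. *Geometric Measure Theory*. Springer, 1969.
11. J. Gilmer, S. Schoenholz, P. Riley, O. Vinyals, G. Dahl. Neural message passing for quantum chemistry. ICML, 2017.
12. T. Hashimoto, Y. Sun, T. Jaakkola. Metric recovery from directed unweighted graphs. AISTATS, 2015.
13. H. Huang, P. Jiradilok, E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.
14. N. Keriven, A. Bietti, S. Vaiter. On the universality of graph neural networks on large random graphs. NeurIPS, 2021.
15. G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge, 2017.
16. A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
17. L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
18. E. Mossel, N. Ross. Shotgun assembly of labeled graphs. IEEE Trans. Network Science and Engineering, 2019.
19. P. Olver. *Equivalence, Invariants, and Symmetry*. Cambridge, 1995.
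20. R. Sato. Graph neural networks can recover the hidden features solely from the graph structure. ICML, 2023.
21. R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. SDM, 2021.
22. T. Sauer, J. Yorke, M. Casdagli. Embedology. J. Statistical Physics, 1991.
23. C. Stone. Optimal rates of convergence for nonparametric estimators. Annals of Statistics, 1980.
24. U. von Luxburg, M. Alamgir. Density estimation from unweighted k-nearest neighbor graphs: a roadmap. NeurIPS, 2013.
25. Z. Wang, Z. Luo, Y. Wang. Looped GNNs beyond fixed depth: graph size generalization and parameter-efficient adaptation. arXiv:2610.24112.

## A Proof of Theorem 4.1

We write $g=g_n$ and $k=k_n$, and let $\omega$ be the volume of the unit ball. Fix integers $\ell=\ell_n\ge1$ with $g\ell^2\to0$, and put
$$\epsilon=\sqrt{\log n/k},\qquad\nu=(k\ell^{d+4})^{-1/2}.$$
Assumption 4 gives $\epsilon=o(g)$ and $\ell\nu=o(g)$. For random quantities, $o(\cdot)$ and $O(\cdot)$ hold in probability and uniformly over the nodes involved.

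We construct an encoder of depth $2\ell+6$. It outputs zero if any step is undefined. By dominated convergence, it suffices to analyze a root $o$ placed at a fixed interior point $z_o$.

### A.1 The Local Model

Under (T), let $s_n=\bar s$. Under (K), define $s_n(z)$ near $z_o$ by $n\int_{B(z,gs_n(z))}p=k$. This equation is $s^d\int_{B(0,1)}p(z+gsy)\,dy=1$. By the implicit function theorem, $\log s_n$ and each of its derivatives are bounded uniformly in $n$.

Put $\sigma=gs_n(z_o)$, $x_u=(z_u-z_o)/\sigma$, and
$$\lambda(x)=n\sigma^dp(z_o+\sigma x),\qquad r(x)=\frac{s_n(z_o+\sigma x)}{s_n(z_o)},\qquad q(x)=\int_{B(x,r(x))}\lambda.$$
These are the intensity, the threshold, and the mean degree in the new coordinates. Under (K), $q\equiv k$.

On $|x|=O(\ell)$, we have $\lambda\asymp k$ and $r=1+o(1)$. For $j\geq1$, the $j$-th derivatives of $\log\lambda$, $\log r$ and $\log q$ are $O(g^j)$. The ratio $q/(\omega\lambda r^d)$ is the average of $p(z+gs_n(z)y)/p(z)$ over the unit ball, which is $1+O(g)$ in $C^2$ as a function of $z$. Hence
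$$\nabla^j\big(\log q-\log(\omega\lambda)-d\log r\big)=O(g^{j+1}),\qquad j=0,1,2.\tag{3}$$

By convexity and a Chernoff bound, all arcs have length $O(1)$ in these units with high probability. So only points in a ball of radius $O(\ell)$ matter. The non-root points in this ball are within total variation $O((g\ell)^d)=o(1)$ of a Poisson process of intensity $\lambda$. We work with that process.

Let $N_u$ be the set of out-neighbors of $u$, and let $B_u=B(x_u,r(x_u))$. Chernoff bounds and a union bound over nodes and pairs give the following with probability tending to one.

- **(E1)** The connection radius of $u$ is $r(x_u)+O(\epsilon)$. The set $N_u$ differs from the set of nodes in $B_u$ by $O(k\epsilon)$ nodes.
- **(E2)** $d_u=q(x_u)+O(k\epsilon)$ and $|N_u\cap N_v|=\int_{B_u\cap B_v}\lambda+O(k\epsilon)$.
- **(E3)** Each node is the tail of $O(kg)$ one-way arcs. Indeed, their heads lie in a shell of width $O(g)$ around $\partial B_u$.
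- **(E4)** For any fixed radius, all balls of that radius contain $\Theta(k)$ nodes.

Let $U$ and $U^+$ be the sets of nodes that reach $o$ within $2\ell+2$ and $2\ell+3$ hops. By (E4), we can follow a segment in steps of about $1/2$, so $U$ contains all nodes in $B(0,\ell+1)$. Also $|U|=O(k\ell^d)$.

Every arc can be reversed by a two-hop path. Thus the out-neighbors of $U^+$ reach $o$ within $2\ell+5$ hops. Using the random features as names and forwarding lists of arcs, the root learns $N_u$ for every $u\in U^+$ in $2\ell+6$ layers. All remaining computations occur in its last update.

### A.2 Coordinates up to a Möbius Distortion

Let $b=\nabla\log r(0)=O(g)$, and define
$$\phi_b(x)=x-(b\cdot x)x+\tfrac12|x|^2b.$$
Then $D\phi_b(x)=I-A(b,x)$, where $A(b,x)=(b\cdot x)I+xb^\top-bx^\top$. Since $\phi_b$ is quadratic,
$$\phi_b(x')-\phi_b(x)=\big(I-A(b,\bar x)\big)(x'-x),\qquad\bar x=(x+x')/2.\tag{4}$$

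**Lemma A.1.** *The root can compute points $\hat y_u$, with $\hat y_o=0$, such that after one common orthogonal transformation, every arc $u\to v$ in $U$ satisfies*
$$\hat y_v-\hat y_u=\phi_b(x_v)-\phi_b(x_u)+o(g\ell).$$

*Proof.* Let $\omega\Lambda(t)$ be the volume of the intersection of two unit balls whose centers are at distance $t\in[0,2]$. The function $\Lambda$ is strictly decreasing, and $\Lambda'$ is bounded away from zero on $[0,1.9]$. Define
$$\hat t_{uv}=\Lambda^{-1}\left(\frac{2|N_u\cap N_v|}{d_u+d_v}\right).$$
Write $t=|x_u-x_v|$. By (E2), $\hat t_{uv}=\min(t,2)+o(1)$.

For $t\le1.8$, we need a finer estimate. Let $\bar x$ be the midpoint, and write the radii of $B_u,B_v$ as $\bar r\pm\delta$, where $\delta=O(gt)$. First-order terms cancel, so
$$q(x_u)+q(x_v)=2\omega\lambda(\bar x)\bar r^d(1+O(g^2)).$$
The lens $B_u\cap B_v$ differs by volume $O(g)$ from a set symmetric about $\bar x$. Its $\lambda$-mass is therefore $\lambda(\bar x)\big(\operatorname{vol}(B_u\cap B_v)+O(g^2)\big)$.

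The volume of the lens is an even Lipschitz function of $\delta$. For fixed $\tau>0$, it is smooth when $t\in[\tau,1.8]$ and $\delta$ is small. It thus differs from $\omega\bar r^d\Lambda(t/\bar r)$ by $O(\tau g)$ if $t\le\tau$, and by $O_\tau(g^2)$ otherwise. As $\tau$ is arbitrary, $\hat t_{uv}=t/\bar r+o(g)$.

Now $\bar r=1+b\cdot\bar x+O(g^2\ell^2)$, and $A(b,\bar x)-(b\cdot\bar x)I$ is antisymmetric. By (4) and $g^2\ell^2=o(g)$,
$$\hat t_{uv}=|\phi_b(x_u)-\phi_b(x_v)|+o(g).$$

Choose $(\hat y_u)_{u\in U^+}$, with $\hat y_o=0$, to minimize the maximum of $\big||\hat y_u-\hat y_v|-\hat t_{uv}\big|$ over pairs with $\hat t_{uv}\le1.7$. The minimum is $o(g)$.

For $c\in U$, let $P_c\subset U^+$ be the nodes within distance $0.8$ of $x_c$. On $P_c$, the configurations $\hat y$ and $\phi_b(x)$ have the same pairwise distances up to $o(g)$. By (E4), $P_c$ contains a simplex with volume bounded below. Coordinates relative to such a simplex are Lipschitz functions of the distances. So there is an isometry $T_c$ with $\hat y_u=T_c\phi_b(x_u)+o(g)$ on $P_c$.

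For an arc $c\to c'$ in $U$, the set $P_c\cap P_{c'}$ contains all nodes in a ball of radius $1/4$, and hence another such simplex. Thus $T_c$ and $T_{c'}$ differ by $o(g)$, both in their linear parts and in their values at $\phi_b(x_{c'})$.

Transform $\hat y$ so that $T_o$ has linear part $I$. Along paths of $O(\ell)$ arcs, every $T_c$ then has linear part $I+o(g\ell)$. The claim follows. ∎

The final output will be invariant under orthogonal transformations of $\hat y$. We therefore assume that this alignment has been made.

### A.3 The Flux of One-Way Arcs

For a fixed smooth $f$ supported in the unit ball, put $f_\ell(x)=\ell^{-d}f(x/\ell)$. For any positions $y=(y_u)$, define
$$\Phi_f(y)=\sum_{u\to v\text{ in }U}f_\ell\Big(\frac{y_u+y_v}2\Big)(y_v-y_u).$$
Reciprocated arcs cancel, and by (E3) only $O(k^2g\ell^d)$ terms remain.

Suppose that $y_o=0$ and that every arc vector of $y$ is within $\eta\le1$ of the corresponding arc vector of $x$. Then $|y_u-x_u|=O(\eta\ell)$, so each term changes by $O(\eta\ell^{-d})$. Hence
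$$\Phi_f(y)-\Phi_f(x)=O(k^2g\eta).\tag{5}$$

Let $\Delta$ denote an error that is $o(g^2)$ under (T), and $o(g^2)+O(\nu)$ under (K).

**Lemma A.2.** *With $W=-\frac\omega2\lambda^2r^{d+2}\nabla\log r$, we have $\Phi_f(x)=\int f_\ell W+k^2\ell\Delta$.*

*Proof.* **Rule (T).** By the Mecke formula [15], the mean is
$$\iint f_\ell(x)\,e\;\mathbf 1\{|e|<r(x-e/2)\}\,\lambda(x-e/2)\lambda(x+e/2)\,de\,dx.$$
The same integral with the indicator $\mathbf 1\{|e|<r(x)\}$ vanishes by oddness. After subtracting it, $e$ ranges over a shell of volume $O(g)$. We may therefore replace the product of intensities by $\lambda(x)^2$, at a cost of $O(k^2g^3)$.

In the unit direction $\theta$, the boundary radius solves $t=r(x-t\theta/2)$. Thus
$$t=r-\tfrac12r\,\nabla r\cdot\theta+t_2(\theta)+O(g^3),$$
where $t_2=O(g^2)$ is even in $\theta$. Since $\int_{S^{d-1}}\theta\theta^\top d\theta=\omega I$,
$$\int_{S^{d-1}}\theta\,\frac{t^{d+1}}{d+1}\,d\theta=-\frac\omega2r^{d+1}\nabla r+O(g^3).$$
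So the mean is $\int f_\ell W+O(k^2g^3)$.

For a symmetric scalar kernel $\psi$, a Poisson process satisfies [15, Chapter 12]
$$\operatorname{Var}\sum_{u\ne v}\psi(x_u,x_v)=4\int\Big(\int\psi(x,x')\lambda(x')dx'\Big)^2\lambda(x)dx+2\iint\psi^2\lambda(x)\lambda(x')\,dx\,dx'.\tag{6}$$
Each component of the symmetrized flux kernel is $O(\ell^{-d})$. It vanishes unless $|x|=O(\ell)$, and for fixed $x$ its support has volume $O(g)$. The variance is therefore $O(k^3g^2+k^2g)=o(k^4g^4)$. This proves the lemma under (T).

**Rule (K).** The preceding calculation applies to the graph with deterministic radii $r(x_u)$. We bound the correction caused by the random radii.

Let $M_u$ be $k$ minus the number of other nodes in $B_u$. Let $C_u$ be the set of $|M_u|$ nodes added or removed to obtain $N_u$. Put
$$Y_{uv}=f_\ell\Big(\frac{x_u+x_v}2\Big)(x_v-x_u)\,\mathbf 1\{|x_v-x_u|\le2\}.$$
The correction at $u$ is $\operatorname{sgn}(M_u)\sum_{v\in C_u}Y_{uv}$.

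Let $\mu_u(t)$ be the $\lambda$-weighted mean of $Y_{uv}$ over the sphere $|x_v-x_u|=t$. For $t<2$, symmetry of the sphere gives $\mu_u(t)=O(\ell^{-d}(\ell^{-1}+g))=O(\ell^{-d-1})$. Also $\mu_u'(t)=O(\ell^{-d})$. By (E1), the correction equals $\Xi_u+O(\ell^{-d}k\epsilon^2)$, where
$$\Xi_u=M_u\,\mu_u(r(x_u))+\operatorname{sgn}(M_u)\sum_{v\in C_u}\big(Y_{uv}-\mu_u(|x_v-x_u|)\big).$$
The remainders sum to $O(k\log n)=o(k^2g^2)$.

Condition on a node at $x_u$. Then $k-M_u$ is Poisson with mean $k$. Given all distances from $x_u$, the set $C_u$ is determined and the directions are independent. Hence $\Xi_u$ has mean zero, and
$$\|\Xi_u\|_{L^4}=O\big(k^{1/2}\ell^{-d-1}+k^{1/4}\ell^{-d}\big)=O(k^{1/2}\ell^{-d-1}).$$
Here we used $\ell^2\le1/g\le\sqrt k$.

The variable $\Xi_u$ depends only on points within distance $2$ of $x_u$, and it vanishes unless $|x_u|\le\ell+1$. Partition space into unit cubes. If a cube contains $N$ nodes, then $|\sum\Xi_u|^2\le N\sum|\Xi_u|^2$ on it. By the Mecke formula and Cauchy–Schwarz, the sum over the cube has mean zero and second moment $O(k^3\ell^{-2d-2})$.

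There are $O(\ell^d)$ relevant cubes, and each cube sum is independent of all but $O(1)$ others. The total variance is $O(k^3\ell^{-d-2})=O((k^2\ell\nu)^2)$. ∎

### A.4 Estimating the Derivatives

Fix a smooth radial probability density $\chi$, supported in the unit ball and positive at zero.

**Euclidean coordinates.** The arc vectors of $\hat y$ have error $O(g\ell)=o(1)$. By (5) and Lemma A.2, $\Phi_\chi(\hat y)=W(0)+o(k^2g)$. Since $d_o=\omega\lambda(0)(1+o(1))$,
$$\hat b:=-2\omega\,\Phi_\chi(\hat y)/d_o^2=b+o(g).$$
Put $\hat x_u=\phi_{-\hat b}(\hat y_u)$. We have $\hat y_u-x_u=O(g\ell^2)$. So, at the midpoints $\bar y$ and $\bar x$ of an arc in the two configurations,
$$A(\hat b,\bar y)-A(b,\bar x)=o(g\ell)+O(g^2\ell^2)=o(g\ell).$$
Applying (4) twice, and then summing along paths, gives
$$\hat x_v-\hat x_u=x_v-x_u+o(g\ell)\ \text{ on arcs},\qquad\hat x_u=x_u+o(g\ell^2).\tag{7}$$

**The derivative of $W$.** By (5), (7), Lemma A.2, and integration by parts,
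$$-\ell^{-1}\Phi_{\partial_i\chi}(\hat x)=\int\chi_\ell\,\partial_iW+k^2\Delta=\partial_iW(0)+k^2\Delta.\tag{8}$$

**The derivatives of $q$.** Let $\hat q$ be the quadratic polynomial minimizing $\sum_{u\in U}\chi_\ell(\hat x_u)(d_u-\hat q(\hat x_u))^2$. We claim that
$$\nabla^j\hat q(0)-\nabla^jq(0)=k\ell^{2-j}\big(o(g^2)+O(\nu)\big),\qquad j=0,1,2.\tag{9}$$
Under (K), $\hat q=q=k$. Under (T), let $q_0$ be the quadratic Taylor polynomial of $q$ at zero, and put $\zeta_u=d_u-q(x_u)=o(kg)$. By (7),
$$d_u-q_0(\hat x_u)=\zeta_u+o(kg^2\ell^2).$$
Use the monomials in $x/\ell$ as a basis, and divide the normal equations by $k$. By (E4), their matrix has a bounded inverse. It remains to bound $k^{-1}\sum f_\ell(\hat x_u)\zeta_u$, where $f$ is $\chi$ times a monomial.

Replacing $\hat x_u$ by $x_u$ costs $o(kg^2\ell)$. The resulting expression has mean zero by the Mecke formula. Both $\sum f_\ell(x_u)d_u$ and $\sum f_\ell(x_u)q(x_u)$ have variance $O(k^3\ell^{-d})$, the first by (6). The expression is thus $O(k^{1/2}\ell^{-d/2})=O(k\ell^2\nu)$. This proves (9).

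**The signature.** From $d_o$, $\hat b$, (3) and (9), we obtain $\lambda(0)$ with relative error $o(1)$, and $\nabla\log\lambda(0)$ with error $o(g)$. Differentiating the definition of $W$ gives
$$\nabla^2\log r(0)=-\frac{2\,DW(0)}{\omega\lambda(0)^2}-b\,\big(2\nabla\log\lambda(0)+(d+2)b\big)^\top.$$
So (8) estimates this matrix with error $\Delta$. Then (3) and (9) estimate $\nabla^2\log\lambda(0)$ with error $o(g^2)+O(\nu)$.

The rescaled function $\tilde w(x)=w(z_o+\sigma x)/\sigma$ has $J[\tilde w](0)=J[w](z_o)$. It equals $(n/\lambda)^{1/d}$ in case (a) and $r/g$ in case (b). In both cases $\tilde w(0)\asymp1/g$, and
$$a=\tilde w\,\nabla\log\tilde w,\qquad H=\tilde w^2\,\nabla^2\log\tilde w+aa^\top.$$
It therefore suffices to know the gradient of $\log\tilde w$ up to $o(g)$ and its Hessian up to $o(g^2)$.

In case (b), this holds with $\ell=1$. In case (a), take
$$\ell=\min\big(\lfloor(L_n-6)/2\rfloor,\ \lceil g^{-1/3}\rceil\big).$$
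We need $g^4/\nu^2=n(\ell g)^{d+4}\to\infty$. If the first term is the minimum, then $\ell\ge L_n/9$, and this follows from the hypothesis. Otherwise $\ell^{d+4}\ge g^{-2}$, and $n(\ell g)^{d+4}\ge kg^2\to\infty$. ∎

## B Proof of Theorem 4.3

The *$j$-jet* of a function at a point is its Taylor polynomial of degree $j$. We use three standard facts about semialgebraic sets [5]. They are finite unions of smooth manifolds. Their projections are semialgebraic and have no larger dimension. Their dimension is at most that of a projection plus the largest dimension of a fiber.

The $G_i$ determine the eigenvalues of $H$. The $F_i$ then determine the length of the projection of $a$ on each eigenspace, by a Vandermonde system. Therefore
$$(a,H)\text{ and }(a',H')\text{ have equal signatures}\iff(a',H')=(Oa,OHO^\top)\text{ for an orthogonal }O.\tag{10}$$

### B.1 Local Rigidity

The next proof counts jets, in the manner of the formal theory of differential equations [6].

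**Lemma B.1.** *There are an integer $R=R(d)\ge3$ and a semialgebraic set $\Sigma$ of $(R+2)$-jets, of positive codimension, such that $z$ is rigid whenever the jet of $w$ at $z$ is outside $\Sigma$.*

*Proof.* Suppose $J[w']\circ\phi=J[w]$ near $z$. Translate so that $z=\phi(z)=0$. By (10), we can replace $w'$ by $\kappa^{-1}w'(\kappa O\,\cdot)$ and $\phi$ by $\kappa^{-1}O^\top\phi$ so that $w$ and $w'$ have the same 2-jet at zero. It then suffices to prove that $A:=D\phi(0)$ equals $I$.

**Step 1: Two quadratic forms.** Let $M$ be the derivative at zero of $F=(F_1,\dots,F_d)$ for $w$. Let the row vectors $\Gamma_1,\Gamma_2$ be the derivatives of $G_1,G_2$. The first row of $M$ is $\beta^\top$, where $\beta=2\nabla^2w\,\nabla w$ depends only on the 2-jet.

Perturb the Hessian $\nabla^2w(0)$ in the direction $\xi\xi^\top$, keeping the value and gradient fixed. Let $f(\xi)\in\mathbb R^d$ and $\gamma_i(\xi)\in\mathbb R$ be the resulting derivatives of $F$ and $G_i$. Define
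$$Q_i(\xi)=\gamma_i(\xi)-\Gamma_iM^{-1}f(\xi)=\xi^\top S_i\xi,\qquad i=1,2,$$
with $S_i$ symmetric. Call the 3-jet of $w$ *regular* if:

1. $M$ and $S_1$ are invertible;
2. the restrictions of $Q_1,Q_2$ to the first two coordinates have nonzero resultant;
3. $\beta,T\beta,\dots,T^{d-1}\beta$ form a basis, where $T=S_1^{-1}S_2$.

These conditions require certain rational functions of the 3-jet to be nonzero. So the irregular jets have positive codimension, provided one regular jet exists.

Take $w(x)=1+t\,\mathbf 1\cdot x+\frac12x^\top H_0x$, with $H_0=\operatorname{diag}(1,\dots,d)$ and small $t>0$. Row $i$ of $M$ is $2t\,\mathbf 1^\top H_0^i+O(t^3)$. By the Vandermonde determinant, $M$ is invertible and $M^{-1}=O(1/t)$. Also $\Gamma_i=O(t)$ and $f=O(t^2)$. Hence $S_1\to I$ and $S_2\to2H_0$ as $t\to0$, while $\beta=2tH_0\mathbf 1$. This jet is regular for small $t$.

**Step 2: If $A\ne I$, a certain quartic is nonzero.** Assume that the 3-jet of $w$ is regular, and define $M',\Gamma_i'$ from $w'$ in the same way. The chain rule gives $M=M'A$ and $\Gamma_i=\Gamma_i'A$. So $A$ and $M'$ are invertible, and $\Gamma_i'M'^{-1}=\Gamma_iM^{-1}$. Since $M$ and $M'$ have the same first row, $B:=A^{-\top}$ fixes $\beta$. Put
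$$P(\xi)=Q_1(\xi)Q_2(B\xi)-Q_2(\xi)Q_1(B\xi).$$

Suppose $P\equiv0$. By condition 2, $Q_1$ and $Q_2$ are coprime. Hence $Q_1\circ B=cQ_1$ for some $c\ne0$, and then $Q_2\circ B=cQ_2$. This says $B^\top S_iB=cS_i$, so $B$ commutes with $T$. It therefore fixes every $T^j\beta$, and condition 3 gives $B=I$. Thus $A\neq I$ implies $P\not\equiv0$.

**Step 3: Counting jets.** For $j\ge1$, let $X_j$ be the set of triples consisting of $(j+2)$-jets of $w,w'$ and a $j$-jet of $\phi$ such that:

- they are normalized as above, and $J[w']\circ\phi=J[w]$ holds to order $j$;
- the 3-jet of $w$ is regular, and $A\ne I$.

This set is semialgebraic. For $j\ge2$, consider two elements of $X_j$ with the same truncation in $X_{j-1}$. Their differences are homogeneous polynomials $\pi,\pi'$ of degree $j+2$, and a homogeneous polynomial map $v$ of degree $j$. Put $\tilde\pi=\pi'\circ A$. Subtracting the terms of degree $j$ in the two equations gives
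$$f(\partial)\pi=f(B\partial)\tilde\pi+M'v,\qquad\gamma_i(\partial)\pi=\gamma_i(B\partial)\tilde\pi+\Gamma_i'v.$$
All other terms depend only on the common truncation and cancel.

The first equation determines $v$ from $\pi$ and $\tilde\pi$. Eliminating $v$ gives $Q_i(\partial)\pi=Q_i(B\partial)\tilde\pi$ for $i=1,2$. Operators with constant coefficients commute, so
$$P(\partial)\pi=P(\partial)\tilde\pi=0.$$

Let $h_j=\binom{j+d-1}{d-1}$ be the dimension of the homogeneous polynomials of degree $j$. The operator $P(\partial)$ maps degree $j+2$ onto degree $j-2$. Indeed, its adjoint for the inner product $\langle\pi_1,\pi_2\rangle=(\pi_1(\partial)\pi_2)(0)$ is multiplication by $P$, which is injective. The fibers of $X_j\to X_{j-1}$ therefore have dimension at most $2(h_{j+2}-h_{j-2})$. Summing over $j$ gives
$$\dim X_R\le\dim X_1+8h_{R+2}.$$

The space of all $(R+2)$-jets of $w$ has dimension $\frac{R+2+d}{d}h_{R+2}$, which is larger once $R$ is large. Let $\Sigma$ be the union of the projection of $X_R$ to this space and the jets whose 3-jet is irregular. ∎

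### B.2 Proof of Part (i)

We first compute two further codimensions.

**Double points.** By (10), a 2-jet with a given signature is determined by its value and an orthogonal matrix. These account for $1+d(d-1)/2$ of its $1+d+d(d+1)/2$ parameters. So pairs of 2-jets with equal signatures have codimension at least $2d$.

**Failure of immersion.** Jets for which $H$ has a repeated eigenvalue have codimension two. Suppose that $H$ has simple spectrum, and fix a unit vector $e$. As $\nabla^3w$ varies, $\partial_eH$ ranges over all symmetric matrices. The gradients $iH^{i-1}$ of the $G_i$ with respect to $H$ are independent. Thus $\partial_eJ[w]=0$ imposes at least $d$ independent affine conditions on $\nabla^3w$.

If $a$ is neither zero nor an eigenvector of $H$, then $aa^\top$ does not commute with $H$, and $F_2$ imposes one more condition. Otherwise, the 2-jet itself lies in a set of codimension at least one. So the pairs (3-jet, $e$) with simple spectrum and $\partial_eJ[w]=0$ have codimension at least $d+1$. Projecting out the $d-1$ parameters of $e$, we find that immersion fails in codimension at least two.

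**Transversality.** Polynomials of degree $R+2\ge5$ realize every $(R+2)$-jet at one point, and every pair of 2-jets at two distinct points. By the parametric transversality theorem [2], for almost every polynomial $P$, the corresponding jet maps of $w_0+P$ are transverse to all strata of $\Sigma$ and of the two sets above.

For such $P$, the non-rigid points form a null set. The pairs of distinct points with equal signatures form a countable set. Immersion fails only on a countable union of manifolds of dimension at most $d-2$. Since $d\ge2$, the function $w_0+P$ is generic. ∎

### B.3 Proof of Part (ii)

Write $J=J[w]$ and $J'=J[w']$. The set $E$ is closed, by compactness and the local injectivity of immersions. It also satisfies $J^{-1}(J(E))=E$.

Equal distributions have equal supports, so $J(\mathcal Z)=J'(\mathcal Z')$. The set $E'=J'^{-1}(J(E))$ is closed and has probability zero. On $V=\operatorname{int}\mathcal Z'\setminus E'$, define
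$$\psi=J^{-1}\circ J'.$$
This map is continuous by compactness. It is $C^R$, because an immersion has a smooth local left inverse. It carries $p'$ to $p$.

The critical values of $\psi$ form a null set by Sard's theorem. Since $\psi$ carries $p'$ to $p$, its critical points also form a null set. So for almost every $x\in V$, the map $\psi$ is locally invertible at $x$ and $\psi(x)$ is rigid. Applying (2) to the local inverse gives
$$D\psi^\top D\psi=\kappa^2I,\qquad\nabla\kappa=0,\qquad\text{where }\kappa=(w\circ\psi)/w'.$$
By continuity, these identities hold throughout $V$. Thus, on a connected component $C$ of $V$, the function $\kappa$ is constant and $\psi$ agrees with a similarity $S$ of ratio $\kappa$.

Let $V_S=\operatorname{int}\mathcal Z'\setminus S^{-1}(E)$. Removing a closed set of zero $(d-1)$-dimensional measure does not disconnect an open convex set. Indeed, its projection along any direction is null [10], so any two small balls are joined by a segment that avoids it. Hence $V_S$ is connected.

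The set $C$ is an open subset of $V_S$. It is also closed in $V_S$. To see this, let $x\in\overline C\cap V_S$. Then $J'(x)=J(Sx)$ and $Sx\in\mathcal Z\setminus E$, so $x\in V$, and therefore $x\in C$.

It follows that $C=V_S$, which has full measure in $\mathcal Z'$. So $S$ carries $p'$ to $p$ and maps $\mathcal Z'$ onto $\mathcal Z$. By continuity, $w'=\kappa^{-1}w\circ S$. ∎

## C Proof of Theorem 4.4

**The decoder.** For an integer $K\geq1$, let $\mathcal C_K$ consist of the triples $c=(\mathcal Z',p',w')$ with these properties:

- $\mathcal Z'\subset B(0,K)$ is compact and convex, with volume one;
- $\log p'$ and $\log w'$ have $C^{R+3}(\mathbb R^d)$ norm at most $K$;
- $\int_{\mathcal Z'}p'=1$.

Let $\mu_c$ be the signature distribution of $c$. After extension of its functions, the true triple lies in some $\mathcal C_{K_0}$. Call its signature distribution $\mu$.

Define $\operatorname{dist}(\mu,\mu')$ as the $L^2$ distance between the characteristic functions, under the standard Gaussian measure on $\mathbb R^{2d}$. This metric is continuous under weak convergence. The empirical measure $\mu_m$ of $m$ independent samples from $\mu$ satisfies $\mathbb E\operatorname{dist}(\mu_m,\mu)^2\le1/m$.

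Let $\hat\mu$ be the empirical measure of the anchor embeddings. Choose $K$ and $c\in\mathcal C_K$ to minimize
$$\operatorname{dist}(\hat\mu,\mu_c)+Km^{-1/4}$$
to within $1/m$. This can be done measurably by using, for each $K$, a countable family whose distributions are dense. Define $\mathrm{Dec}_c(y)$ as the lexicographically first minimizer of $|J[w'](z')-y|$ over $z'\in\mathcal Z'$.

**Stability.** Fix $K$, a compact set $A\subset\mathcal Z\setminus E$, and $\tau>0$. We claim that there is $\eta>0$ with the following property. Every $c\in\mathcal C_K$ with $\operatorname{dist}(\mu_c,\mu)\le\eta$ admits an isometry $S$ such that
$$|S\,\mathrm{Dec}_c(y)-z|\le\tau\quad\text{whenever }z\in A\text{ and }|y-J[w](z)|\le\eta.\tag{11}$$

Otherwise, take counterexamples $c_i$ with $\eta_i\to0$. By the Blaschke and Arzelà–Ascoli theorems, a subsequence converges to a triple $(\mathcal Z',p',w')$. The domains converge in Hausdorff distance, and the functions converge locally in $C^{R+2}$. The limit has signature distribution $\mu$. Theorem 4.3 gives a similarity $S$, which is an isometry because both domains have volume one.

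Choose $z_i,y_i$ that violate (11) for $c_i$ and this $S$. Along a further subsequence, $z_i\to z\in A$ and $\mathrm{Dec}_{c_i}(y_i)\to z'$. The point $S^{-1}z$ is a limit of points in the candidate domains, so the minimum defining $\mathrm{Dec}_{c_i}(y_i)$ tends to zero. Hence
$$J[w](Sz')=J[w'](z')=J[w](z).$$
Since $z\notin E$, we get $Sz'=z$, a contradiction.

**The error.** By Markov's inequality and Theorem 4.1, $\operatorname{dist}(\hat\mu,\mu)\le m^{-1/4}$ with probability at least $1-4m^{-1/2}-o(1)$. On this event, comparison with the true triple gives
$$K\le K_0+2,\qquad\operatorname{dist}(\mu_c,\mu)\le(K_0+3)m^{-1/4}.$$

Given $\tau\in(0,1)$, choose $A$ with probability at least $1-\tau$. Choose $\eta$ for this $A$ and for $K=K_0+2$. Then take $m$ so large that $4m^{-1/2}<\delta$ and $(K_0+3)m^{-1/4}\le\eta$.

By Theorem 4.1 and exchangeability, the fraction of nodes with $|y_v-J[w](z_v)|>\eta$ tends to zero in probability. So (11) applies to all but a fraction $\tau+o(1)$ of the nodes. The remaining errors are bounded by a constant $C$ depending only on $K_0$, because $S\mathcal Z'$ has bounded diameter and comes within $\tau$ of $\mathcal Z$. Therefore
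$$d_G(\hat Z,Z)\le\tau^2+C^2\tau+o(1),$$
which is less than $\varepsilon$ for small $\tau$.

Property (11) concerns only the fitted decoder. It applies equally to new graphs, which proves the inductive statement. ∎

## D Proof of Theorem 4.5

We use Le Cam's two-point method [17]. Put $\rho=L_ng_n$. Along the subsequence, $n\rho^{d+4}=O(1)$, so $\rho\to0$.

**Indistinguishable locations.** With high probability, the view of a node at an interior point $z$ is determined by the points within distance $O(\rho)$ and their random features. As in Appendix A, we may replace these points by a Poisson process, at total variation cost $o(1)$.

Under (K), put $w=p^{-1/d}$ and $\mathcal I(z)=|\nabla w(z)|^2$. Use coordinates $z+w(z)O_zy$, where $O_z$ is orthogonal and aligns the first axis with $\nabla w(z)$. The $k$-NN rule is unchanged, and the intensity on $|y|=O(\rho)$ is
$$n\big(1-d\,|\nabla w(z)|\,y_1+O(\rho^2)\big).$$
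Under (T) with constant $\bar s$, put $\mathcal I(z)=(p(z),|\nabla p(z)|^2)$. After a translation and an orthogonal transformation, the intensity is
$$n\big(p(z)+|\nabla p(z)|\,y_1+O(\rho^2)\big).$$

In either case, if $\mathcal I(z)=\mathcal I(z')$, then the two intensities $\lambda,\lambda'$ satisfy
$$\int(\sqrt\lambda-\sqrt{\lambda'})^2=O(n\rho^{d+4})=O(1).$$
The Hellinger affinity of the two Poisson processes is $\alpha=\exp\big(-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2\big)$. They can be coupled to agree with probability at least $\alpha^2/2\ge c_0>0$, where $c_0$ does not depend on $z,z'$.

**Such locations are often far apart.** Let $X,X'$ both have density $p$, share the same value of $\mathcal I$, and be conditionally independent given that value. The smooth map $\mathcal I$ has fewer than $d$ components. On an open set where its rank is maximal, the constant rank theorem makes it a coordinate projection with fibers of positive dimension. The conditional distributions have no atoms there. Hence $\Pr[X\ne X']>0$.

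Let $Y\sim p$ be independent of $(X,X')$. Since bisecting hyperplanes are null, there is $\tau>0$ with
$$\Pr\Big[\big||X-Y|-|X'-Y|\big|\ge2\tau\Big]\ge\tau.$$

**The coupling.** Consider two experiments. Node 1 is at $X$ in the first and at $X'$ in the second. Both place node 2 at $Y$, and both use the same anchor locations and training data. Each experiment has the true distribution, up to the $o(1)$ probability that node 1 or 2 is an anchor.

For fixed $m$, the balls around the $m+2$ nodes are eventually disjoint. Their contents are within total variation $o(1)$ of independent Poisson processes. Conditionally on the locations, we can therefore make all the views agree with probability at least $c_0-o(1)$. When they agree, so do the outputs at nodes 1 and 2.

Put $e_{uv}=\big||\hat z_u-\hat z_v|-|z_u-z_v|\big|$. If the outputs agree and the true distances differ by at least $2\tau$, then $e_{12}\ge\tau$ in at least one experiment. Thus
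$$\Pr[e_{12}\ge\tau]\ge c_0\tau/2-o(1).$$

By the triangle inequality, the average of $e_{uv}^2$ over pairs is at most $4d_G$. Exchangeability and Markov's inequality then give, for every $c>0$,
$$\Pr[e_{12}\ge\tau]\le\Pr[d_G\ge c]+4c/\tau^2.$$
Choose $c$ with $c+4c/\tau^2\le c_0\tau/2$. This constant depends on neither $m$ nor the estimator. ∎

## E Technical Remarks

**Remark (Genericity Cannot Be Dropped).** For the uniform density, the local intensities in Appendix D are identical at all interior points. The same proof then rules out recovery whenever $L_ng_n\to0$. By Theorem 4.3(i), arbitrarily small smooth perturbations remove this obstruction, although the sample size needed may be large.

**Remark (Strength of the Assumptions).** Compared with [20], we assume more smoothness, a generic function, and one of two explicit generation rules. Our guarantees hold in probability, whereas [20] controls the limit superior along the sequence of graphs. We do not claim that the degree condition in Theorem 4.1(b) is optimal.

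**Limitation (Width and Computation).** Our results concern depth and information. The embeddings have only $2d$ coordinates, but the intermediate messages list local arcs, using the random features as names. The decoder solves a fitting problem whose size is independent of $n$, but we give no efficient algorithm for it and no explicit bound on $m$. Attaining the threshold with narrow networks trained by gradient descent remains open. The lower bound applies to those networks as well.
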